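\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{Lower Bounds for the Imputation-Consistency Algorithm\\ with an Arbitrary Sparse Consistency Step}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The imputation-consistency algorithm of Liang et al.\ (2018) alternates random imputation with a sparse complete-data estimator. We ask whether a good enough estimator makes the algorithm as accurate as the observed data allow, and prove lower bounds that hold for all estimators at once. The estimator need only return at most $k$ nonzero, polynomially bounded coefficients without being told which entries were imputed. Consider regression with $n$ samples and $p$ independent standard normal covariates, each entry observed independently with probability $\rho$. Let the true model size $s\ll k$, the size $k$ and the number of iterations $T$ be powers of $p$. For fixed $\rho$, $k\log p=o(n)$ and a nonrandom start, the sharp threshold for finding coefficients of size $\mu$ is
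\[
\sqrt n\,\mu=\max\Big\{\sqrt{2\log(p/s)/\rho},\ \ \rho^{-1}\big(\sqrt{2\log(p/k)}-\sqrt{2(1-\rho)\log T}\,\big)\Big\}.
\]
The first term is the limit set by the observed data, and the second is the cost of the algorithm. If $\rho\to0$ slowly and $T\le(p/k)^{1-\epsilon}$, the worst-case squared error of the averaged estimate is at least of order $\min\{1,s\log p/(n\rho^2)\}$, although $s\log p/(n\rho)$ is attainable. When the start is obtained by screening, the bound applies to the variables that the screen misses. A similar gap, without sharp constants, holds for Gaussian graphical models.
\end{abstract}

{\centering\section{Introduction}}

High-dimensional data sets often have missing entries, while most methods for analyzing them are designed for complete data. A general way to turn a complete-data method into an incomplete-data method is therefore valuable, and it is natural to ask how much accuracy the conversion costs.

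In low dimensions it costs little. The EM algorithm (Dempster et al., 1977) climbs the observed-data likelihood. The stochastic EM algorithm (Celeux and Diebolt, 1985) only imputes the missing values at random and maximizes the complete-data likelihood, and the extra variance that this creates can be removed by averaging the iterates (Nielsen, 2000). Liang et al.\ (2018) carried the idea to high dimensions with the imputation-consistency (IC) algorithm, later called imputation-regularized optimization. Its I-step imputes the missing values under the current estimate. Its C-step applies a consistent, typically sparse, estimator to the resulting pseudo-complete data. They proved that the averaged estimate is consistent under regularity and contraction conditions. Their proof multiplies the error of the C-step by $1/(1-\lambda^*)$, where $\lambda^*$ is the contraction constant. For normal means with a fraction $\rho$ of the entries observed, this factor is $1/\rho$. The loss of data accounts for only $1/\sqrt\rho$.

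For sparse regression with independent covariates, Wang et al.\ (2019) showed that the factor $1/\sqrt\rho$ is minimax, and Chandrasekher et al.\ (2020) attained it by mean imputation followed by the Lasso. Minimax bounds therefore cannot explain the factor $1/\rho$. Verchand and Montanari (2024) found that one random imputation can be worse than mean imputation for ridge-regularized logistic regression. That finding concerns one estimator applied once. To our knowledge, no lower bound is available for the IC algorithm when the estimator may be chosen freely and iterated.

This paper gives such a bound for Gaussian models in which entries are missing completely at random and unselected variables have a known distribution. The C-step is arbitrary, except that it returns at most $k$ nonzero, polynomially bounded parameters and does not see the missing pattern. We show that, for runs shorter than about $(p/k)^{1-\rho}$, no C-step finds a variable that the starting value missed and that repeated marginal screening at a level slightly above $k/p$ would also miss. It follows that, for such runs from a nonrandom start, the factor $1/\rho$ cannot be improved. For regression with independent covariates and fixed $\rho$, we determine the exact trade-off among signal strength, model size and number of iterations.

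The proof regards a sparse iterate as a short message from one iteration to the next. Its first step, that a short message says little about most of many independent coordinates, is taken from Shamir (2014). Related memory and communication bounds are given by Steinhardt and Duchi (2015), Braverman et al.\ (2016), Dagan and Shamir (2018), Garg et al.\ (2026) and Pensia et al.\ (2026). In those works the batches of data are independent. Successive pseudo-complete data sets are not: they share all observed entries, so any two of them reveal the missing pattern exactly. The main work here is to handle this dependence without losing in the exponent. Our matching algorithm uses thresholding and voting, as Amiraz et al.\ (2022) do for independent samples held by separate machines.

Section 2 defines the class of algorithms and describes the general bound. Section 3 applies it to Gaussian graphical models, and Section 4 to estimation and variable selection. Section 5 discusses the scope of the results. Formal statements and proofs are in the Appendix.

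{\centering\section{A Lower Bound for the Imputation-Consistency Algorithm}}

\subsection{Sparse IC Algorithms}

Let $\mathbf X$ be an $n\times p$ matrix with independent rows $x_i$. Each entry is observed with probability $\rho$, independently of everything else. We consider three models, with true parameter $\theta^*$:
\begin{itemize}
\item[(M1)] Normal means: $x_i\sim N_p(\theta,I)$.
\item[(M2)] Regression: $x_i\sim N_p(0,I)$ and $y_i=x_i^\top\theta+\varepsilon_i$, with independent $N(0,1)$ errors and $y$ fully observed.
\item[(M3)] Graphical model: $x_i\sim N_p(0,(I+\theta)^{-1})$ for a symmetric matrix $\theta$.
\end{itemize}
Let $\Theta_k$ be the set of parameters with at most $k$ nonzero entries, all bounded by $p$ in absolute value. In (M3) we also require the eigenvalues of $I+\theta$ to be at least $1/p$. Write $[\theta]$ for the result of rounding each nonzero entry away from zero to a multiple of $p^{-C_0}$, where $C_0$ is any sufficiently large fixed integer. Rounding preserves the support.

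A \emph{sparse IC algorithm} starts at $\theta^{(0)}\in\Theta_k$ and performs two steps for $t=1,\dots,T$.
\begin{itemize}
\item {\bf I-step}: {\it Draw the missing entries from their conditional distribution given the observed data, under the parameter $\theta^{(t-1)}$.}
\item {\bf C-step}: {\it Compute $\theta^{(t)}\in\Theta_k$ by any measurable, possibly randomized, rule from $t$, the current pseudo-complete data, and $[\theta^{(0)}],\dots,[\theta^{(t-1)}]$.}
\end{itemize}
The \emph{selected set} $\hat S$ is any function of the rounded iterates. There is no restriction on computing time. The class contains the regularization and screening C-steps of Liang et al.\ (2018), whenever their output is restricted to $\Theta_k$. It also contains data augmentation (Tanner and Wong, 1987) for every prior on $\Theta_k$.

A \emph{block} is a column of $\mathbf X$ in (M1) and (M2), and a pair of columns $(2j-1,2j)$ in (M3). A block is \emph{active} at $\theta$ if the corresponding entry or rows of $\theta$ do not vanish. The I-step fills an inactive block with independent $N(0,1)$ values.

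Some condition on the start is necessary, since $\theta^{(0)}$ could itself be an optimal estimate. We call the start \emph{screened} if there is a data-dependent set $A_0$ of at most $k$ blocks with the following property. For each block $j$ there is a parameter $\theta^{(0,j)}\in\Theta_k$, computed from the observed data outside block $j$ and having block $j$ inactive, such that $\theta^{(0)}=\theta^{(0,j)}$ whenever $j\notin A_0$. A nonrandom start is screened. So is the regression start of Liang et al.\ (2018), which fills each column with its median, keeps the top-ranked columns by sure independence screening (Fan and Lv, 2008), and fits a model to them, provided that at most $k$ columns are kept and the fit lies in $\Theta_k$.

\subsection{The General Bound}

Let $\gamma$ be the standard normal law of a complete block. For a function $f$ of a complete block and a partly observed block $w$, let $\bar f(w)$ be the mean of $f$ when the missing entries of $w$ are filled with independent $N(0,1)$ values. If the observed part $W$ of a relevant block has law $\nu$, define
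\begin{equation}\label{Psi}
\Psi(\nu,q)=\sup\Big\{E_{W\sim\nu}\big[1\wedge T\bar\phi(W)\big]:\ 0\le\phi\le1,\ E_\gamma\phi\le q\Big\}.
\end{equation}
Up to a constant factor, this is the largest probability that a test $\phi$ of level $q$ rejects at least once when the block is imputed $T$ times as if it were irrelevant. It involves one block and no algorithm.

Let $k=\lfloor p^\kappa\rfloor$ and $T=\lfloor p^\tau\rfloor$, let $\rho\to\rho_0<1$, and suppose that
\begin{equation}\label{short}
\tau<(1-\rho_0)(1-\kappa).
\end{equation}
Theorem \ref{general} of the Appendix concerns a relevant block placed at a random position. If $\Psi(\nu,p^{\kappa-1+\epsilon})\to0$ for some $\epsilon>0$, then the probability that this block lies outside $A_0$ and in a selected set of size $o(p)$ tends to zero. In particular, a block missed by the start is absent from all $T$ iterates with probability tending to one, so neither averaging nor voting recovers it.

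{\centering\section{Gaussian Graphical Models with Missing Entries}}

Suppose that all variables have unit variance, that $s$ randomly chosen pairs $(2j-1,2j)$ have correlation $\mu$, and that there is no other dependence. About $n\rho^2$ rows observe both members of a given pair. By Bernstein's inequality, thresholding the sums of products over these rows recovers the graph once $n\rho^2\mu^2\ge C\log p$.

Theorem \ref{graph} shows that a sparse IC algorithm needs much more when $\rho$ is small. Under (\ref{short}), it adds only a vanishing fraction of the true edges to those in $A_0$ if
\[
\frac{n\rho^4\mu^2}{1-\mu^2}\le(1-\kappa-2\tau-\epsilon)\log p .
\]
Thus, for a nonrandom start and runs with $2\tau<1-\kappa$ that satisfy (\ref{short}), the required sample size is larger by a factor of order at least $\rho^{-2}$. We do not claim that the constant is sharp.

{\centering\section{High-Dimensional Regression with Missing Covariates}}

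\subsection{Estimation}

Consider (M1) or (M2), and assume (\ref{short}) and $\log^3p=o(n\rho^4)$. Theorem \ref{weak} shows that a coefficient of size $\mu$ that the start misses remains missed if $\rho\sqrt n\,|\mu|$ is smaller, by a fixed proportion, than
\begin{equation}\label{barrier}
\sqrt{2\log(p/k)}-\sqrt{2(1-\rho)\log T}.
\end{equation}
For marginal screening this expression has a simple meaning. While a variable is inactive, its screening statistic is centered near $\rho\sqrt n\mu$ and varies between iterations with variance about $1-\rho$. It must reach $\sqrt{2\log(p/k)}$ to rank among the top $k$, and the best of $T$ imputations supplies the second term. The theorem says that no other C-step does better.

Corollary \ref{risk} converts this into an error bound. From a nonrandom start, the worst-case squared error of the averaged estimate over $s$-sparse vectors in the unit ball is at least of order
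\begin{equation}\label{rate}
\min\{1,\ s\log p/(n\rho^2)\}.
\end{equation}
One iteration attains this order, and filling with zeros attains $s\log p/(n\rho)$; see Remark R2. In (M1) the population update of Liang et al.\ (2018) is $\theta\mapsto\rho\theta^*+(1-\rho)\theta$. Their contraction condition (A5) therefore holds with $\lambda^*=1-\rho$, and (\ref{rate}) is the complete-data rate multiplied by $(1-\lambda^*)^{-2}$.

Their theory excludes a missing rate that grows with $n$, and (\ref{rate}) limits any extension to that case. Take $p=n^2$, $s=k=\lfloor n^{0.9}\rfloor$ and $\rho=n^{-0.07}$. Consistent estimation is possible. Yet after $n$ iterations from a nonrandom start, every sparse IC algorithm has an averaged estimate whose worst-case error is asymptotically no smaller than that of the zero vector.

\subsection{Variable Selection}

Now fix $\rho$ in (M2) and assume $k\log p=o(n)$. Let $\theta^*$ equal $r\sqrt{2\log p/n}$ on a random set of size $s=\lfloor p^\alpha\rfloor$, with $\alpha<\kappa$, and zero elsewhere. The goal is to make only $o(s)$ selection errors. Theorem \ref{sharp} shows that for sparse IC algorithms with a nonrandom start this is possible for $r>r_*$ and impossible for $r<r_*$, where
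\begin{equation}\label{rstar}
r_*=\max\left\{\sqrt{\frac{1-\alpha}{\rho}},\ \frac{\sqrt{1-\kappa}-\sqrt{(1-\rho)\tau}}{\rho}\right\}.
\end{equation}
Condition (\ref{short}) is not needed here. The first term binds every method. It is the complete-data boundary for almost full recovery (Genovese et al., 2012) with $n$ replaced by $n\rho$. The following algorithm attains $r_*$ for suitable constants $\lambda$ and $M$.
{\it
\begin{itemize}
\item (Initialization) Set $\theta^{(0)}=0$, and then alternate the I-step and the C-step.
\item (C-step) For each pseudo-complete column $\tilde X_j$, compute $z_j=y^\top\tilde X_j/\|y\|$ and set
\[
\theta_j=n^{-1/2}\,\mathrm{sign}(z_j)\big(|z_j|-\lambda\sqrt{2\log p}\big)_+ .
\]
Return this vector if it lies in $\Theta_k$, and return zero otherwise.
\item (Selection) Keep the variables that are active in at least $M$ iterations.
\end{itemize}
}

By (\ref{rstar}), the observed-data limit is reached exactly when
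\[
\tau\ge\big(\sqrt{1-\kappa}-\sqrt{\rho(1-\alpha)}\big)_+^2\big/(1-\rho).
\]
When the iterates are nearly as sparse as the truth, that is, as $\kappa\downarrow\alpha$, this corresponds to
\begin{equation}\label{time}
T=(p/s)^{(1-\sqrt\rho)/(1+\sqrt\rho)}
\end{equation}
iterations. If instead $\tau\downarrow0$ as well, then $r_*$ tends to $\sqrt{1-\alpha}/\rho$. A short run thus behaves as if it had $n\rho^2$ complete observations, where the data are worth $n\rho$.

{\centering\section{Discussion}}

We have bounded the accuracy of the IC algorithm over all sparse C-steps, and shown that the bound is attained for variable selection with independent normal covariates. The exponent in (\ref{time}) is about $0.03$ when $10\%$ of the entries are missing, $0.17$ at $50\%$, and $0.52$ at $90\%$. The bounds are therefore compatible with the good results that Liang et al.\ (2018) report for short runs at low missing rates. At high missing rates, a short run has to rely on its starting value to find weak variables.

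The assumptions indicate how the loss can be avoided. An estimator that sees the missing pattern is not covered. Neither is one that sees several imputations at once, as in Monte Carlo EM (Wei and Tanner, 1990), nor a procedure that carries a dense statistic across iterations. The averaging of $\psi$-scores before thresholding, which Liang et al.\ (2018) use for graphs, is of the last kind. So is a C-step that estimates a separate mean and variance for every variable.

The sharp constant for graphs with $\binom p2$ candidate edges remains open, as does the threshold for correlated covariates.

\appendix
\section*{Appendix}

Throughout, $n\to\infty$, $p\ge n$, and $\rho=\rho_n\in(0,1)$ tends to $\rho_0\in[0,1)$. We take $k=\lfloor p^\kappa\rfloor$ and $T=\lfloor p^\tau\rfloor$ for fixed $\kappa,\tau\in(0,1)$, and write $\ell=\sqrt{2\log p}$. The lower bounds then also cover sparser iterates and shorter runs. The algorithms and parameters may vary arbitrarily with $n$, so the lower bounds are uniform over them. For discrete laws, put $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. It is convex in each argument and satisfies $H^2\le2$ and $H^2\le\KL$.

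\paragraph{1. Proof of the general lower bound.}

To \emph{mask} a block is to keep each entry independently with probability $\rho$ and record the pattern. Let $X\sim\gamma$, let $W$ be its masked version, and let $\nu_0$ be the law of $W$. Then $\bar f(W)=E\{f(X)\mid W\}$. We use the following conditions.

\begin{itemize}
\item[(B1)] [Data] There are $N$ disjoint blocks of equal size, $p/3\le N\le p$, with observed parts $W_1,\dots,W_N$. A random element $Z$ determines all other observed data. Under $\PP_0$, the $W_j$ have law $\nu_0$ and $Z,W_1,\dots,W_N$ are independent. Under $\PP_j$, the pair $(Z,W_{-j})$ has the same law as under $\PP_0$, and given this pair $W_j$ has a law $\nu_Z$ that depends only on $Z$.

\item[(B2)] [Algorithm] The iterates lie in a finite set $\Theta$ with $\log|\Theta|=O(k\log p)$. At most $k$ blocks are active at each $\theta\in\Theta$. If block $j$ is inactive, the I-step fills it with independent $N(0,1)$ values, independently of the rest of the imputation, whose law does not depend on $W_j$. The C-step is a Markov kernel from $t$, the current pseudo-complete data and the earlier iterates to $\Theta$.

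\item[(B3)] [Start] The start is screened, with $\theta^{(0)}$ and all $\theta^{(0,j)}$ in $\Theta$.
\end{itemize}

\begin{theorem}\label{general}
Assume (B1)--(B3) and (\ref{short}), and suppose that $E\,\Psi(\nu_Z,p^{\kappa-1+\epsilon})\to0$ for some $\epsilon>0$. Let $\hat S$ be a set of blocks computed from the iterates, with $|\hat S|\le s_n$ for a nonrandom $s_n=o(p)$. Then
\[
\frac1N\sum_{j=1}^N\PP_j(j\in\hat S\setminus A_0)\to0.
\]
\end{theorem}

The proof uses two lemmas. Inequalities of the first kind are known; see Jacod and Shiryaev (2003, Chapter V) and Jayram (2009). We prove the truncated form that we need.

\begin{lemma}\label{chain}
Let $P$ and $Q$ be laws of a sequence $\pi=(\pi_1,\dots,\pi_T)$ in a finite set, generated by conditional laws $P_t$ and $Q_t$ that are defined for every history $\pi_{<t}$. Put $D=\sum_tH^2(P_t,Q_t)$. Then
\[
\tfrac13E_P(1\wedge D)\le H^2(P,Q)\le12\,E_P(1\wedge D).
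\]
\end{lemma}

\begin{proof}
Write $H_t^2=H^2(P_t,Q_t)$, which is a function of $\pi_{<t}$. We have $\sum_{\pi_t}\sqrt{P_tQ_t}=1-H_t^2/2\le e^{-H_t^2/2}$. Summing over $\pi_T,\dots,\pi_1$ in turn gives $\sum\sqrt{PQ}\,e^{D/2}\le1$, and hence $\sum\sqrt{PQ}\,D\le H^2(P,Q)$. The first inequality follows because $P\le2\sqrt{PQ}+(\sqrt P-\sqrt Q)^2$.

For the second, let $\Delta(P,Q)=\sum(P-Q)^2/(P+Q)$, so that $H^2\le\Delta\le2H^2$. Let $Y_t=1/(1+L_t)$, where $L_t=Q(\pi_{\le t})/P(\pi_{\le t})$. Then $Y_0=1/2$ and $E_PY_T=1/2+\Delta(P,Q)/4$. For $L,v\ge0$,
\[
\frac1{1+Lv}-\frac1{1+L}=\frac{L(1-v)}{(1+L)^2}+\frac{L^2(1-v)^2}{(1+L)^2(1+Lv)}
\le\frac{L(1-v)}{(1+L)^2}+\frac{(1-v)^2}{1+v}.
\]
Take $L=L_{t-1}$ and $v=Q_t/P_t$. The conditional mean of $1-v$ is $Q_t(P_t=0)$, so
\[
E_P(Y_t-Y_{t-1}\mid\pi_{<t})\le\Delta(P_t,Q_t)\le2H_t^2 .
\]
Let $\sigma$ be the largest $t\in\{0,\dots,T\}$ with $\sum_{i\le t}H_i^2\le1$. The event $\{\sigma\ge t\}$ depends only on $\pi_{<t}$. Hence
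\[
E_PY_T\le E_PY_\sigma+P(D>1)\le\tfrac12+3E_P(1\wedge D).\qedhere
\]
\end{proof}

The second lemma uses two standard tools: the orthogonal decomposition of Efron and Stein (1981), and the relative entropy form of Shearer's inequality (Chung et al., 1986).

\begin{lemma}\label{mask}
(a) For bounded vector-valued functions $f$ and $g$,
\[
(1-\rho)\,E\|f(W)-Ef(W)\|^2\le E\|f(W)-g(X)\|^2 .
\]
(b) Let $0\le F\le2T$ and $E\{1\wedge\bar F(W)\}\le\delta_1$, where $0<\delta_1<1$. If
\[
\omega=1-\rho-\frac{\rho\log(2T)+\log2}{\log(1/\delta_1)}>0,
\]
then $EF(X)\le\delta_1/\omega$.
\end{lemma}

\begin{proof}
(a) Let $h=\sum_Bh_B$ be the orthogonal decomposition of $h\in L^2(\gamma)$ over sets $B$ of entries. Then $\bar h(W)$ is the sum of the $h_B$ for which $B$ is observed, so
\[
\Var\,\bar h(W)=\sum_{B\ne\emptyset}\rho^{|B|}Eh_B^2\le\rho\,\Var\,h(X).
\]
The adjoint operator has the same norm on centered functions. Thus $\Var\,E(f\mid X)\le\rho\,\Var f$ for scalar $f=f(W)$. It follows that $(1-\rho)\Var f\le E\,\Var(f\mid X)\le E(f-g)^2$. Now sum over coordinates.

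(b) Put $m=EF(X)$. We may assume $m>\delta_1$. Let $X'$ have density $F/m$ with respect to $\gamma$. Its masked version has a law $\tilde\nu$ with density $\bar F/m$ with respect to $\nu_0$.

Expand the relative entropy of $X'$ by the chain rule, entry by entry. Do the same for the observed entries under a fixed pattern. By convexity, each term in the second expansion is at most the corresponding term in the first, since it conditions on fewer entries. Each entry is observed with probability $\rho$, so
\[
\KL(\tilde\nu\|\nu_0)\le\rho\,\KL(\mathrm{law}(X')\|\gamma)\le\rho\log(2T/m)\le\rho\log(2T/\delta_1).
\]
The event $\{\bar F>1\}$ has probability at most $\delta_1$ under $\nu_0$, and at least $1-\delta_1/m$ under $\tilde\nu$. By data processing,
\[
\KL(\tilde\nu\|\nu_0)\ge(1-\delta_1/m)\log(1/\delta_1)-\log2 .
\]
Together the two displays give $\delta_1/m\ge\omega$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
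Fix $j$ and $(Z,W_{-j})$, and run the algorithm from $\theta^{(0,j)}$. Define the stopped path $\pi$ by $\pi_t=\theta^{(t)}$ until block $j$ first becomes active, and $\pi_t=\dagger$ from then on. Let $K_t(x)$ be the law of $\pi_t$ given $\pi_{<t}$ when the pseudo-complete block $j$ at iteration $t$ equals $x$. By (B2), it depends on $W_j$ only through $x$.

If $W_j=w$, the path has conditional laws $\bar K_t(w)$. Call its law $P_w$. For a complete block $x$, the law $P_x$ has conditional laws $K_t(x)$. Put
\[
V(w,\pi)=\sum_{t=1}^TE\big\{H^2(K_t(X),\bar K_t(w))\mid W=w\big\}.
\]
Expectations below also average over a uniform $j$ and over $(Z,W_{-j})$, unless these are said to be fixed.

\emph{Step 1: the imputed values of a typical block have little influence.}
Let $\delta=E\{1\wedge V(W,\pi)\}$, where $W\sim\nu_0$ and $\pi\sim P_W$. Consider the actual run, and fix all observed data and the iterates before time $t$. The pseudo-complete inactive blocks $\tilde X_j$ are then independent, so their mutual informations with $\theta^{(t)}$ satisfy
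\[
\sum_{j\ \mathrm{inactive}}I(\tilde X_j;\theta^{(t)})\le\log|\Theta|.
\]
For $j\notin A_0$, the stopped path of the actual run has law $P_{W_j}$. The $t$th term of $V$ is zero after $\dagger$. Before that it is at most $I(\tilde X_j;\theta^{(t)})$, by $H^2\le\KL$ and data processing. For $j\in A_0$ we bound $1\wedge V$ by $1$. Averaging under $\PP_0$ gives
\begin{equation}\label{budget}
\delta\le(k+T\log|\Theta|)/N=O(Tp^{\kappa-1}\log p).
\end{equation}

\emph{Step 2: its observed values have little influence as well.}
Lemma \ref{chain} and the concavity of $v\mapsto1\wedge v$ give $EH^2(P_W,P_X)\le12\delta$. Let $W'$ be an independent copy of $W$. Apply Lemma \ref{mask}(a), for fixed $j$ and $(Z,W_{-j})$, to the vectors $f(w)=\sqrt{P_w}$ and $g(x)=\sqrt{P_x}$. This yields
\begin{equation}\label{stable}
EH^2(P_W,P_{W'})\le24\,\delta/(1-\rho).
\end{equation}

\emph{Step 3: the algorithm defines a test of small level.}
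From now on draw $W'\sim\nu_0$ and $\pi\sim P_{W'}$, independently of $(X,W)$. Along this path, define
\[
F(x)=\sum_tH^2(K_t(x),\bar K_t(W')),\qquad D(w)=\sum_tH^2(\bar K_t(w),\bar K_t(W')).
\]
Then $0\le F\le2T$. Convexity and the triangle inequality give
\begin{equation}\label{sandwich}
D(w)\le\bar F(w)\le2V(w,\pi)+2D(w).
\end{equation}
Since $P_{W'}\le2P_W+2(\sqrt{P_{W'}}-\sqrt{P_W})^2$ pointwise, we have $E\{1\wedge V(W,\pi)\}\le2\delta+2EH^2(P_W,P_{W'})$. By Lemma \ref{chain}, $E\{1\wedge D(W)\}\le3EH^2(P_W,P_{W'})$. Hence (\ref{stable}) and (\ref{sandwich}) imply $E\{1\wedge\bar F(W)\}=O(\delta)$.

Set $\delta_1=Tp^{\kappa-1+\epsilon/2}$. By (\ref{budget}) and Markov's inequality, the random function $F$ satisfies $\int(1\wedge\bar F)\,d\nu_0\le\delta_1$ with probability tending to one. We may decrease $\epsilon$, since $\Psi$ is monotone in its second argument. For small $\epsilon$, the constant in Lemma \ref{mask}(b) tends to
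\[
1-\rho_0-\frac{\rho_0\tau}{1-\kappa-\tau-\epsilon/2},
\]
which is positive by (\ref{short}). So, with probability tending to one, $\phi=F/(2T)$ takes values in $[0,1]$ and has $E_\gamma\phi\le p^{\kappa-1+\epsilon}$.

\emph{Step 4: the relevant block.}
Given everything drawn so far, let $W^*\sim\nu_Z$. By Lemma \ref{chain}, (\ref{sandwich}) and (\ref{Psi}),
\begin{equation}\label{close}
EH^2(P_{W'},P_{W^*})\le12E\{1\wedge\bar F(W^*)\}\le24\,E\,\Psi(\nu_Z,p^{\kappa-1+\epsilon})+o(1)\to0.
\end{equation}
Let $\mathcal A$ be the set of stopped paths that either reach $\dagger$ or lead to $j\in\hat S$. Under $\PP_0$, at most $k$ blocks lie in $A_0$, at most $Tk$ are active at times $1,\dots,T$, and at most $s_n$ are selected. Since $\kappa+\tau<1$,
\[
EP_{W'}(\mathcal A)\le(k+Tk+s_n)/N\to0 .
\]
By (\ref{close}), $EP_{W^*}(\mathcal A)\to0$ as well. This quantity bounds $N^{-1}\sum_j\PP_j(j\in\hat S\setminus A_0)$.
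\end{proof}

\paragraph{2. Proof of the reduction to finitely many states.}

\begin{lemma}\label{round}
In (M1)--(M3), suppose that all observed values are bounded by $p$ with probability tending to one. A sparse IC algorithm can be coupled with the version whose I-step uses $[\theta^{(t-1)}]$ so that their rounded paths agree with probability tending to one. The rounded path of that version satisfies (B2), and it satisfies (B3) if the start is screened.
\end{lemma}

\begin{proof}
Let $\mathsf m$ and $\mathsf o$ index the missing and observed entries of row $i$. The I-step treats the rows independently. It draws $x_{i,\mathsf m}$ from a normal law whose mean and precision are
\begin{equation}\label{impute}
\begin{array}{lll}
\text{(M1):}&\theta_{\mathsf m},&I;\\[2pt]
\text{(M2):}&\theta_{\mathsf m}(y_i-x_{i,\mathsf o}^\top\theta_{\mathsf o})/(1+\|\theta_{\mathsf m}\|^2),\quad&I+\theta_{\mathsf m}\theta_{\mathsf m}^\top;\\[2pt]
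\text{(M3):}&-(I+\theta_{\mathsf{mm}})^{-1}\theta_{\mathsf{mo}}x_{i,\mathsf o},&I+\theta_{\mathsf{mm}}.
\end{array}
\end{equation}
These formulas give the property of inactive blocks in (B2). The number of rounded parameters is $p^{O(k)}$. Rounding a screened start leaves it screened.

Suppose that the observed values are bounded by $p$. On the segment from $\theta$ to $[\theta]$, the means and precisions are Lipschitz with constant $p^{C}$, and the precisions have eigenvalues in $[p^{-C},p^C]$, for an absolute constant $C$. By the formula for the divergence between normal laws and Pinsker's inequality, the two I-steps differ in total variation by at most $p^{C'-C_0}$, with $C'$ absolute. Couple them optimally at each iteration, and use the same randomness in the C-steps. The paths separate with probability at most $Tp^{C'-C_0}$, which tends to zero if $C_0\ge C'+1$.
\end{proof}

\noindent{\bf Remark R1} {\it (On rounding).} The I-step of a sparse IC algorithm uses the exact iterate. Rounding restricts only direct access to earlier iterates. Without it, a C-step could store a whole data set in the digits of one coefficient and read off the missing pattern at the next iteration.

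\paragraph{3. Proof of the lower bound for graphical models.}

\begin{theorem}\label{graph}
In (M3), let $p$ be even and let $S$ be a uniformly random set of $s$ blocks, $1\le s\le k/4$. Let all variables have unit variance, let the pairs in $S$ have correlation $\mu$ with $|\mu|\le1/2$, and let all other correlations be zero. Assume (\ref{short}) and
\[
\limsup\frac{n\rho^4\mu^2}{(1-\mu^2)\log p}<1-\kappa-2\tau .
\]
Then every sparse IC algorithm with a screened start, and with a selected set of at most $s_n=o(p)$ blocks, satisfies $E|(S\cap\hat S)\setminus A_0|=o(s)$.
\end{theorem}

\begin{proof}
Choose a uniform element of $S$ and condition on the other $s-1$ elements. The chosen block is uniform among the remaining $N=p/2-s+1$ blocks. Thus (B1) holds, with $Z$ the observed data in those $s-1$ blocks and $\nu$ the law of a masked correlated pair of columns.

Let $\Lambda$ be the density of the correlated bivariate normal law with respect to the independent one. Under the latter, $E\Lambda^2=1/(1-\mu^2)$. When $W\sim\nu$ is filled with $N(0,1)$ values, its rows are independent with relative density $1-\rho^2+\rho^2\Lambda$. By the Cauchy--Schwarz inequality,
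\[
\Psi(\nu,q)^2\le T^2q\,\{1+\rho^4\mu^2/(1-\mu^2)\}^n .
\]
This tends to zero for $q=p^{\kappa-1+\epsilon}$ and small $\epsilon$. Apply Lemma \ref{round} and Theorem \ref{general}.
\end{proof}

\paragraph{4. Proof of the lower bound for normal means and regression.}

Put $c_*=\sqrt{1-\kappa}-\sqrt{(1-\rho_0)\tau}$, which is positive under (\ref{short}). We need one more condition.
\begin{itemize}
\item[(B4)] $\log^3p=o(n\rho^4)$.
\end{itemize}

\begin{theorem}\label{weak}
In (M1) or (M2), assume (\ref{short}) and (B4). Let $\theta^0$ have at most $p/2$ nonzero entries and satisfy $\|\theta^0\|\le\sqrt p$. Obtain $\theta^*$ from $\theta^0$ by placing the value $\mu$ at a uniformly random position $J$ outside its support. If $\limsup\rho\sqrt n|\mu|/\ell<c_*$, then every sparse IC algorithm with a screened start and $|\hat S|\le s_n=o(p)$ satisfies $P(J\in\hat S\setminus A_0)\to0$.
\end{theorem}

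The Cauchy--Schwarz inequality does not give the constant $c_*$. To obtain it, we change measure first for the observed column and then for the filled column.

\begin{lemma}\label{tilt}
Assume (\ref{short}) and (B4), and fix $0<c<c_*$ and $C>0$. Let $\nu$ be the law of a masked $N_n(m,I)$ vector. Suppose that $m=\|m\|u$ for a unit vector $u$ with $\|u\|_\infty\le C\ell/\sqrt n$, and that $\rho\|m\|\le c\ell$. Then $\Psi(\nu,p^{\kappa-1+\epsilon})\to0$ for some $\epsilon>0$, uniformly in $m$.
\end{lemma}

\begin{proof}
By (\ref{short}) and $c<c_*$, we can fix $d>0$ with
\begin{equation}\label{choice}
\tau<(1-\rho_0)d^2,\qquad\max\{d,\ c+(1-\rho_0)d\}<\sqrt{1-\kappa}.
\end{equation}
Let $m'=(\|m\|-d\ell)_+u$, let $\nu'$ be the law of a masked $N_n(m',I)$ vector, and put $c'=\rho\|m'\|/\ell$. Then $c'+d\le\max\{d,c+(1-\rho)d\}$.

Let $W\sim\nu$. In this proof, $X$ denotes $W$ filled with $N(0,1)$ values. Thus $X_i=R_im_i+\xi_i$, where $R$ is the vector of observation indicators and $\xi\sim N_n(0,I)$ is independent of $R$. The quantities $\hat\rho=\sum R_iu_i^2$ and $\zeta=\sum R_iu_i\xi_i$ are functions of $W$. By Chebyshev's inequality and (B4), the event
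\[
\mathcal G=\{|\hat\rho-\rho|\le\rho\ell^{-1/2},\ |\zeta|\le\ell^{1/2}\}
\]
has probability tending to one. On $\mathcal G$,
\begin{equation}\label{first}
\log\frac{d\nu}{d\nu'}(W)=\|m-m'\|\zeta+\tfrac12\|m-m'\|^2\hat\rho\le(\rho d^2+o(1))\log p .
\end{equation}

Under $\nu'$, the filled column has density $L(x)=\prod_i(1-\rho+\rho e^{h_i})$ with respect to $\gamma$, where $h_i=m_i'(x_i-m_i'/2)$. Put $\Lambda=p^{c'^2+2c'd+\epsilon}$. We claim that
\begin{equation}\label{second}
P_\nu(\mathcal G,\ L(X)>\Lambda)\le p^{-(1-\rho)d^2+o(1)}.
\end{equation}
If $m'=0$, then $L=1$ and the claim holds. Otherwise $\rho\|m\|=(c'+\rho d)\ell$. Given $W\in\mathcal G$, the variable $u^\top X$ is normal with mean $\hat\rho\|m\|+\zeta=(c'+\rho d+o(1))\ell$ and variance $1-\hat\rho$. So $u^\top X\le(c'+d)\ell$, except with probability $p^{-(1-\rho)d^2+o(1)}$.

By Gaussian concentration, outside an event of probability $O(p^{-3})$ we also have $\|\xi\|_\infty\le2\ell$ and $(\sum u_i^2\xi_i^2)^{1/2}\le1+2\ell\|u\|_\infty$. Note that $|h_i|\le|m_i'|(|\xi_i|+|m_i|)$ and $\|m\|_\infty=O(\ell^2/(\rho\sqrt n))$. Condition (B4) then gives
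\[
\|h\|_\infty=o(\rho),\qquad\|h\|\le(1+o(\rho))\|m'\|.
\]
The second derivative of $v\mapsto\log(1-\rho+\rho e^v)$ is at most $\rho(1-\rho)e^{|v|}$. Hence, outside the exceptional events,
\begin{align*}
\log L(X)&\le\rho\sum_ih_i+\tfrac12\rho(1-\rho)(1+o(\rho))\|m'\|^2\\
&=\rho\|m'\|\,u^\top X-\tfrac12(1+o(1))\rho^2\|m'\|^2\ \le\ (c'^2+2c'd+o(1))\log p .
\end{align*}
This proves (\ref{second}), since $(1-\rho)d^2<1$.

Now let $0\le\phi\le1$ and $E_\gamma\phi\le q=p^{\kappa-1+\epsilon}$. Then $E_{\nu'}[\phi(X)1\{L(X)\le\Lambda\}]\le\Lambda q$. By (\ref{first}) and (\ref{second}),
\[
E_\nu\{1\wedge T\bar\phi(W)\}\le\nu(\mathcal G^c)+Tp^{-(1-\rho)d^2+o(1)}+Tp^{\rho d^2+o(1)}\Lambda q .
\]
The exponent of $p$ in the last term is
\[
\{\tau-(1-\rho)d^2\}+\{(c'+d)^2-(1-\kappa)\}+2\epsilon+o(1).
\]
By (\ref{choice}), all three terms tend to zero for small $\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{weak}]
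The $N$ blocks are the columns outside the support of $\theta^0$. In (M1), let $Z$ be the observed data in the other columns. Then (B1) holds, and Lemma \ref{tilt} applies with $m=(\mu,\dots,\mu)$.

In (M2), let $Z$ consist of the complete columns in the support of $\theta^0$, their missing patterns, and $\tilde y=y-\mathbf X\theta^0$. Let $\PP_j$ be the model with $J=j$. Let $\PP_0$ be the law under which $\tilde y\sim N_n(0,(1+\mu^2)I)$ is independent of $\mathbf X$. Then (B1) holds, and $\nu_Z$ is the law of a masked $N_n(m,(1+\mu^2)^{-1}I)$ vector with $m=\mu\tilde y/(1+\mu^2)$.

The divergence between $\nu_Z$ and the masked $N_n(m,I)$ law is $O(n\rho\mu^4)=O(\ell^4/(n\rho^3))=o(1)$. Replacing one by the other therefore changes $\Psi$ by $o(1)$. Also $\|m\|=(1+o_p(1))\sqrt n|\mu|$, and $\|\tilde y\|_\infty/\|\tilde y\|\le2\ell/\sqrt n$ with probability tending to one. So Lemma \ref{tilt} applies again.

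In both models $E\,\Psi(\nu_Z,p^{\kappa-1+\epsilon})\to0$. Lemma \ref{round} and Theorem \ref{general} complete the proof.
\end{proof}

\begin{corollary}\label{risk}
In (M1) or (M2), assume (\ref{short}) and (B4), and let $1\le s\le k$. Run any sparse IC algorithm from a nonrandom start. Let $\hat\theta$ be the average of the iterates, or any other estimate supported on the union of their supports. Then there is a sequence of $s$-sparse vectors $\theta^*$ with $\|\theta^*\|\le1$ such that
\[
\|\hat\theta-\theta^*\|^2\ge(1-o_p(1))\min\left\{1,\ \frac{2c_*^2\,s\log p}{n\rho^2}\right\}.
\]
\end{corollary}

\begin{proof}
Fix $0<c<c_*$. Place the value $\mu=\min\{s^{-1/2},c\ell/(\rho\sqrt n)\}$ on a uniformly random set $S$ of size $s$. Let $\hat S$ be the union of the supports, so that $|\hat S|\le(T+1)k=o(p)$. Choose $J$ uniformly from $S$, condition on $S\setminus\{J\}$, and apply Theorem \ref{weak}. Since $A_0$ is nonrandom, $P(J\in A_0)\to0$. Hence $E|S\cap\hat S|=o(s)$, and the same holds for some nonrandom sequence of sets $S$. Finally, $\|\hat\theta-\theta^*\|^2\ge\mu^2|S\setminus\hat S|$. Let $c\uparrow c_*$ sufficiently slowly.
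\end{proof}

\noindent{\bf Remark R2} {\it (On attaining the two rates).} Let $\theta^*$ be $s$-sparse with $\|\theta^*\|\le1$, assume (B4), and put $y=(1,\dots,1)$ in (M1). After one I-step from zero, $y^\top\tilde X_j/(n\rho)$ is unbiased for $\theta_j^*$. By Bernstein's inequality its largest error over $j$ is $O_p(\ell/(\rho\sqrt n))$. Keeping the $s$ coordinates of largest magnitude gives squared error $O_p(s\log p/(n\rho^2))$. If the missing entries are filled with zeros instead, the statistic is still unbiased, but its summands have variance $O(\rho)$ in place of $O(1)$. The same argument then gives $O_p(s\log p/(n\rho))$.

\paragraph{5. Proof of the sharp threshold for variable selection.}

\begin{theorem}\label{sharp}
In (M2), fix $\rho\in(0,1)$, $r>0$ and $0\le\alpha<\kappa$, and assume $k\log p=o(n)$. Let $\theta^*$ equal $r\ell/\sqrt n$ on a uniformly random set $S$ of size $s=\lfloor p^\alpha\rfloor$, and zero elsewhere. Define $r_*$ by (\ref{rstar}).
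\begin{itemize}
\item[(i)] If $r<r_*$, every sparse IC algorithm with a nonrandom start has $|\hat S\triangle S|\ge(1-o_p(1))s$.
\item[(ii)] If $r>r_*$, the algorithm of Section 4.2 has $|\hat S\triangle S|=o_p(s)$ for suitable constants $\lambda$ and $M$, which depend only on $(\rho,r,\alpha,\kappa,\tau)$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of (i)]
Condition (B4) holds because $n$ exceeds a power of $p$. If $|\hat S|>2s$, replacing $\hat S$ by the empty set reduces $|\hat S\triangle S|$. We may thus assume $|\hat S|\le2s$, and it suffices to show that $P(J\in\hat S)\to0$ for a uniform element $J$ of $S$. Condition on $S\setminus\{J\}$.

Suppose first that $\rho r^2<1-\alpha$. Use the laws $\PP_0$ and $\PP_j$ from the proof of Theorem \ref{weak}, again replacing the variance $(1+\mu^2)^{-1}$ by $1$ at a cost of $o(1)$. The identity in (\ref{first}), with $m'=0$, bounds the likelihood ratio of $\PP_j$ to $\PP_0$ by $p^{\rho r^2+o(1)}$ with $\PP_j$-probability tending to one. Hence, for any method at all,
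\[
P(J\in\hat S)\le o(1)+p^{\rho r^2+o(1)}\,2s/N\to0 .
\]

Otherwise $\sqrt{(1-\alpha)/\rho}\le r<c_*/\rho$. Then $c_*>\sqrt{\rho(1-\alpha)}>\rho\sqrt{1-\kappa}$, which implies (\ref{short}). Theorem \ref{weak} applies, and $P(J\in A_0)\to0$.
\end{proof}

\begin{proof}[Proof of (ii)]
Choose $\rho r_*<c_1<c_2<\rho r$, and set $\lambda=c_2+\sqrt{(1-\rho)\tau}$. Then $c_1^2>\rho(1-\alpha)$ and $\lambda^2>1-\kappa$. Condition on $S$.

\emph{The observed data.}
Let $u=y/\|y\|$, and let $\mathbf X^0$ be the design with zeros in place of its missing entries. Put $a_j=u^\top X_j^0$, and let $\rho_j$ be the sum of $u_i^2$ over the observed entries of column $j$. Given $y$ and the missing pattern, $a_j$ is normal with mean $\rho_j\|y\|\theta_j^*/(1+\|\theta^*\|^2)$ and variance at most $\rho_j$. For $j\notin S$ it is exactly $N(0,\rho_j)$. Also $\|\theta^*\|\to0$. With probability tending to one,
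\begin{equation}\label{good}
\begin{gathered}
\|y\|^2/n=1+o(1),\qquad\max_j|\rho_j-\rho|=o(1),\qquad\max_j|a_j|\le C\ell,\\
\|\mathbf X^0\theta\|\le C\sqrt n\,\|\theta\|\quad\text{for all $k$-sparse $\theta$}.
\end{gathered}
\end{equation}
The second statement follows from Hoeffding's inequality and $\sum u_i^4=O_p(1/n)$. For the last, an $n\times k$ matrix with independent centered entries of bounded sub-Gaussian norm has operator norm at most $C(\sqrt n+\sqrt k+v)$ with probability at least $1-2e^{-v^2}$ (Vershynin, 2018, Theorem 4.4.5). Take $v=\sqrt n$ and a union bound over supports. We now fix observed data that satisfy (\ref{good}).

\emph{The recursion.}
By (\ref{impute}), the statistic of variable $j$ at iteration $t$ is
\[
z_{t,j}=a_j+b_{t,j}+\xi_{t,j},\qquad|b_{t,j}|\le|\theta_j^{(t-1)}|\sqrt{1-\rho_j}\,\|y-\mathbf X^0\theta^{(t-1)}\| .
\]
Given the past, $\xi_{t,j}$ is centered normal with variance at most $1-\rho_j$. The event $\mathcal E=\{\max_{t,j}|\xi_{t,j}|\le2\ell\}$ therefore has probability tending to one.

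Put $\beta=\sqrt{1-\rho/2}$ and $C'=(C+2)/(1-\beta)$. On $\mathcal E$, we have $\sqrt n\|\theta^{(t)}\|_\infty\le C'\ell$ for all $t$, by induction. Indeed, this bound at time $t-1$ gives $\|\theta^{(t-1)}\|^2\le kC'^2\ell^2/n=o(1)$. Then $|b_{t,j}|\le\beta\sqrt n|\theta_j^{(t-1)}|$ for large $n$, and so $|z_{t,j}|\le C'\ell$.

Say that $j$ \emph{passes} at time $t$ if $|z_{t,j}|>\lambda\ell$. On $\mathcal E$, the C-step discards its thresholded vector only if more than $k$ variables pass. With $g_j=\lambda\ell-|a_j|$ and $z_{0,j}=0$, we have on $\mathcal E$
\[
|z_{t,j}|-\lambda\ell\le(|z_{t-1,j}|-\lambda\ell)_++|\xi_{t,j}|-g_j .
\]
Consequently, if $j$ passes at all of the times $t',\dots,t$ but not at $t'-1$, then
\begin{equation}\label{run}
\sum_{i=t'}^t(|\xi_{i,j}|-g_j)>0 .
\end{equation}
For any $m$ fixed distinct times, Chernoff's bound and successive conditioning give
\begin{equation}\label{chernoff}
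P\Big(\sum_{i=1}^m|\xi_{t_i,j}|>mg_j\Big)\le(2q_j)^m,\qquad q_j=\exp\Big\{-\frac{(g_j)_+^2}{2(1-\rho_j)}\Big\}.
\end{equation}

\emph{False selections.}
The number of $j\notin S$ with $|a_j|>c_1\ell$ is $O_p(p^{1-c_1^2/\rho+o(1)})=o_p(s)$. Every other $j\notin S$ has $q_j\le p^{-\tau-\epsilon}$ for a fixed $\epsilon>0$, because $c_1<c_2$. If such a variable passes $M$ times, add (\ref{run}) over the stretches formed by its first $M$ passes. By (\ref{chernoff}) and a union bound over the $M$ times, this happens on $\mathcal E$ with probability at most $(2Tq_j)^M$. For a large constant $M$ this is below $p^{-2}$. Hence $|\hat S\setminus S|=o_p(s)$.

\emph{The size constraint.}
By (\ref{run}) and (\ref{chernoff}), the probability that $\mathcal E$ holds and $j$ passes at a given time is at most $1\wedge\sum_{m\ge1}(2q_j)^m\le4q_j$. The Cauchy--Schwarz inequality gives
\[
a_j^2/\rho_j+(g_j)_+^2/(1-\rho_j)\ge\lambda^2\ell^2 .
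\]
Choose $\eta<1$ with $\eta\lambda^2>1-\kappa$. Then $q_j\le q_j^\eta\le p^{-\eta\lambda^2}\exp\{\eta a_j^2/(2\rho_j)\}$. For $j\notin S$, the mean of this bound over the data is $p^{-\eta\lambda^2}(1-\eta)^{-1/2}$. Thus $s+4\sum_{j\notin S}q_j=o_p(k)$. By Markov's inequality, there are only $o_p(T)$ iterations at which $k$ or more variables pass.

\emph{True variables.}
Fix $j\in S$, so that $a_j=(\rho r+o_p(1))\ell$. Call iteration $t$ a \emph{trial} if $\theta_j^{(t-1)}=0$ and fewer than $k$ other variables pass. This is determined by the past and the other columns. Given these, $z_{t,j}\sim N(a_j,1-\rho_j)$ at a trial. Since $c_2<\rho r$, variable $j$ passes each trial with conditional probability at least
\[
p^{-(\lambda-\rho r)_+^2/(1-\rho)-o(1)}\ge p^{-\tau+\epsilon'}
\]
for a fixed $\epsilon'>0$. On $\mathcal E$, each such pass makes $j$ active. If $j\notin\hat S$, there are at least $T-M-o_p(T)$ trials, and $j$ passes fewer than $M$ of them. Comparison with a binomial variable with $\lfloor T/2\rfloor$ trials and success probability $p^{-\tau+\epsilon'}$ shows that $P(j\notin\hat S)\to0$. By symmetry this is uniform over $j\in S$, so $|S\setminus\hat S|=o_p(s)$.
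\end{proof}

\section*{References}

\begin{description}
\item[] Amiraz, C., Krauthgamer, R. and Nadler, B. (2022). Distributed sparse normal means estimation with sublinear communication. {\it Information and Inference}, {\bf 11}. arXiv:2102.03060.

\item[] Braverman, M., Garg, A., Ma, T., Nguyen, H.L. and Woodruff, D.P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. {\it ACM Symposium on Theory of Computing}.

\item[] Celeux, G. and Diebolt, J. (1985). The SEM algorithm: a probabilistic teacher algorithm derived from the EM algorithm for the mixture problem. {\it Computational Statistics Quarterly}, {\bf 2}, 73--82.

\item[] Chandrasekher, K.A., El Alaoui, A. and Montanari, A. (2020). Imputation for high-dimensional linear regression. arXiv:2001.09180.

\item[] Chung, F.R.K., Graham, R.L., Frankl, P. and Shearer, J.B. (1986). Some intersection theorems for ordered sets and graphs. {\it Journal of Combinatorial Theory, Series A}, {\bf 43}, 23--37.

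\item[] Dagan, Y. and Shamir, O. (2018). Detecting correlations with little memory and communication. {\it Conference on Learning Theory}. arXiv:1803.01420.

\item[] Dempster, A.P., Laird, N.M. and Rubin, D.B. (1977). Maximum likelihood from incomplete data via the EM algorithm. {\it Journal of the Royal Statistical Society, Series B}, {\bf 39}, 1--38.

\item[] Efron, B. and Stein, C. (1981). The jackknife estimate of variance. {\it Annals of Statistics}, {\bf 9}, 586--596.

\item[] Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. {\it Journal of the Royal Statistical Society, Series B}, {\bf 70}, 849--911.

\item[] Garg, S., Hastings, J., Pabbaraju, C. and Sharan, V. (2026). A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.

\item[] Genovese, C.R., Jin, J., Wasserman, L. and Yao, Z. (2012). A comparison of the lasso and marginal regression. {\it Journal of Machine Learning Research}, {\bf 13}, 2107--2143.

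\item[] Jacod, J. and Shiryaev, A.N. (2003). {\it Limit Theorems for Stochastic Processes} (2nd edition). Springer.

\item[] Jayram, T.S. (2009). Hellinger strikes back: a note on the multi-party information complexity of AND. {\it APPROX--RANDOM}.

\item[] Liang, F., Jia, B., Xue, J., Li, Q. and Luo, Y. (2018). An imputation-consistency algorithm for high-dimensional missing data problems and beyond. arXiv:1802.02251. Published as: An imputation-regularized optimization algorithm for high dimensional missing data problems and beyond. {\it Journal of the Royal Statistical Society, Series B}, {\bf 80}, 899--926.

\item[] Nielsen, S.F. (2000). The stochastic EM algorithm: estimation and asymptotic results. {\it Bernoulli}, {\bf 6}, 457--489.

\item[] Pensia, A., Gupta, D., Verchand, K.A., Sharan, V. and Vedantam, A. (2026). Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591.

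\item[] Shamir, O. (2014). Fundamental limits of online and distributed algorithms for statistical learning and estimation. {\it Advances in Neural Information Processing Systems}, {\bf 27}. arXiv:1311.3494.

\item[] Steinhardt, J. and Duchi, J. (2015). Minimax rates for memory-bounded sparse linear regression. {\it Conference on Learning Theory}.

\item[] Tanner, M.A. and Wong, W.H. (1987). The calculation of posterior distributions by data augmentation. {\it Journal of the American Statistical Association}, {\bf 82}, 528--540.

\item[] Verchand, K.A. and Montanari, A. (2024). High-dimensional logistic regression with missing data: imputation, regularization, and universality. arXiv:2410.01093.

\item[] Vershynin, R. (2018). {\it High-Dimensional Probability}. Cambridge University Press.

\item[] Wang, Y., Wang, J., Balakrishnan, S. and Singh, A. (2019). Rate optimal estimation and confidence intervals for high-dimensional regression with missing covariates. {\it Journal of Multivariate Analysis}, {\bf 174}. arXiv:1702.02686.

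\item[] Wei, G.C.G. and Tanner, M.A. (1990). A Monte Carlo implementation of the EM algorithm and the poor man's data augmentation algorithms. {\it Journal of the American Statistical Association}, {\bf 85}, 699--704.
\end{description}

\end{document}
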